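\documentclass[11pt,draftcls,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Frequency Design in Multi-Frequency Interferometry Ranging: Approaching the Shannon Limit in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-frequency interferometry (MFI) estimates a range from wrapped phases at $N$ frequencies in a band of width $B$. We determine, for large $N$, how long a range can be measured reliably, and we approach this limit without exponential search and without asymptotic loss of accuracy. The phase errors are assumed independent, with a fixed, known, smooth and positive density $w$ whose first Fourier coefficient is nonzero. The frequency resolution is unrestricted. Let $M$ be the measurement range in units of $c/B$, and let $C=\int w\ln w$. A vanishing outlier probability forces $NC-\ln M$ to grow faster than $\sqrt N$. For every $\alpha>0$ and every band, we construct a frequency pattern with $NC-\ln M\le N^{1/2+\alpha}$ and outlier probability at most $\exp(-N^{\delta})$ for some $\delta>0$. The design and the estimator both run in randomized polynomial time. Given that no outlier occurs, the mean squared error is asymptotic to the smallest moderate-SNR value that the band allows, and it reaches the Cram\'er--Rao bound when the ratio of carrier to bandwidth is at most $N^{1/2-\alpha}$. A simpler version, with $2/3$ in place of $1/2$ in the range bound, has a deterministic design and an estimator that needs $O(N\log^3N)$ operations. The proofs rest on a general method for turning binary linear codes into measurement frequencies.
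\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} phase measurement fixes a range only modulo one wavelength. Multi-frequency interferometry (MFI) removes this ambiguity by combining several frequencies, and its performance depends on how they are chosen. Wei and Qi \cite{WQ12} set out three criteria for the choice.
\begin{itemize}
\item The unambiguous measurement range (UMR) should be long.
\item The mean squared error (MSE) should be small.
\item Outliers, which are estimates outside the main lobe, should be rare.
\end{itemize}
They proved that the MSE at moderate signal-to-noise ratio (SNR) is smallest when the frequencies crowd at the two ends of the band, but their two-ended pattern works only on an interval of length $c/B$. For longer ranges they proposed prime frequency spacings as a heuristic. They left open how to suppress outliers by a design that needs no search.

This paper solves the design problem asymptotically, for many frequencies and independent phase noise, with ``no search'' understood as polynomial time.

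\subsection{Related work}

The multistage method \cite{Towers} uses a geometric series of synthetic wavelengths. Its refinement in \cite{WQ16} attains the Cram\'er--Rao bound (CRB) whenever the unwrapping is correct. These estimators are fast, but they need a correct hard decision at every stage. Robust Chinese remaindering \cite{WangXia,GuoXia} gives guarantees when the phase errors are bounded. Least-squares estimation is a closest lattice point problem \cite{LiMoran}, and wavelengths for it are selected in \cite{Akhlaq} by depth-first search. Every lattice can be approximated, up to similarity, by those that arise in this way \cite{SVC}. That approximation is useful for fixed $N$ and vanishing noise, whereas we keep the noise fixed.

The closest work at a fixed noise level concerns quantum phase estimation, which is the same problem without a band constraint. Kitaev's multistage method \cite{Kitaev} finds $m$ bits from $O(m\log m)$ measurements. Svore, Hastings and Freedman \cite{SHF} showed that $O(m)$ random frequencies suffice with exponential post-processing. They also gave a fast method with $O(m\log^*m)$ measurements. Its frequencies are sums of several powers of two, and its early rounds prepare the later ones. We use both ideas. We know of no earlier design with a polynomial-time estimator that attains the optimal number of frequencies even to first order.

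From coding theory we use multilevel coding and its chain rule \cite{Imai,FTC}, diagonal layering \cite{Foschini}, and Ar{\i}kan's combining and splitting of channels \cite{Arikan}. Our binary codes are those of Guruswami, Riazanov and Ye \cite{GRY}. Packing many unknowns into the digits of one is Kronecker substitution, which is applied to noisy modular equations in \cite{BLPRS}.

\subsection{Our work}

Each measurement is a use of a channel of capacity $C$, so a standard argument bounds the range by $\exp(NC)\,c/B$, less a correction of order $\sqrt N$ in the exponent (Theorem~\ref{th:conv}). Our main result is that this bound can be approached in polynomial time, with a correction $N^{1/2+\alpha}$ for any $\alpha>0$ (Theorem~\ref{th:main}). Almost all of our frequencies lie within $B/N$ of the two ends of the band. The most accurate pattern of \cite{WQ12} can therefore be adjusted to have nearly the longest possible range. Theorem~\ref{th:fast} gives a near-linear estimator with a correction $N^{2/3+\alpha}$.

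The difficulty is that an MFI system has no encoder. The phases are forced to be multiples of a single unknown, so a good code cannot simply be transmitted. We cut the binary expansion of the unknown into strands and decode all strands together, one digit at a time. Two further steps are needed. A parabolic decoding schedule allows arbitrary binary linear codes, not necessarily nested, to fill the capacity of a phase measurement (Lemma~\ref{le:strand}). Each strand also needs pilot measurements to start it, and a recursion recovers nearly all the capacity that these pilots would waste (Proposition~\ref{pr:rec}).

Notation: Phases are measured in cycles and belong to $\T=\R/\Z$. Information is measured in nats. A probability is \emph{negligible} if it is at most $\exp(-N^\delta)$ for some fixed $\delta>0$ and all large $N$. Implied constants may depend on the noise density and on the fixed exponents.

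\section{Problem Formulation and Performance Analysis}

\subsection{System model}

The frequencies $f_1,\dots,f_N$ are chosen in advance in $[f_0,f_0+B]$, where $f_0\ge0$. For a range $q$ and propagation speed $c$, the measured phases are $y_i=f_iq/c+\theta_i$ modulo $1$. Equivalently,
\begin{equation}
y_i=(\omega+\nu_i)\tau+\theta_i,\qquad \tau=\frac{Bq}{c},\quad \omega=\frac{f_0}{B},\quad \nu_i=\frac{f_i-f_0}{B}\in[0,1].
\end{equation}

Throughout, the $\theta_i$ are independent with a fixed and known density $w$ on $\T$. We assume that $w$ is positive and three times continuously differentiable, and that $\hat w=\E\exp(2\pi\mathrm{i}\theta)\ne0$. This covers wrapped Gaussian noise, and the phase of a tone in complex Gaussian noise, at any SNR. Define
\[
C=\E\ln w(\theta),\qquad V=\operatorname{Var}\ln w(\theta),\qquad \psi=-w'/w,\qquad J=\E\psi(\theta)^2 .
\]
In operation counts, arithmetic, evaluating $w$ or $w'$, and sampling $\theta$ have unit cost. Estimators may use random bits.

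\subsection{Maximum Unambiguous Range}

An estimate is an \emph{outlier} if $|\hat q-q|\ge c/2B$, that is, if $|\hat\tau-\tau|\ge1/2$. A system has \emph{range $M$ with outlier probability $\varepsilon$} if this event has probability at most $\varepsilon$ for every $\tau\in[0,M)$. Its usable UMR is then $Mc/B$.

\begin{theorem}\label{th:conv}
Fix $\varepsilon\in(0,1)$. Any $N$ frequencies and any estimator that have range $M$ with outlier probability $\varepsilon$ satisfy
\[
\ln M\le NC-\sqrt{NV}\,\mathrm{Q}^{-1}(\varepsilon)+\tfrac12\ln N+O(1),
\]
where $\mathrm{Q}$ is the Gaussian tail function.
\end{theorem}

\begin{IEEEproof}
This is the usual change-of-measure converse \cite{PPV}. The events $|\hat\tau-\tau|<1/2$, for integers $\tau\in[0,M)$, are disjoint. When the data are uniform on $\T^N$, one of them therefore has probability at most $1/M$. Under that $\tau$, the density of the data is $\exp S$ with $S=\sum_i\ln w(\theta_i)$. Hence
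\[
1-\varepsilon\le\Pr(S>g)+\exp(g)/M\qquad\text{for every }g.
\]
Since $w$ is not constant, $V>0$. By the Berry--Esseen theorem, some $g=NC-\sqrt{NV}\mathrm{Q}^{-1}(\varepsilon)+O(1)$ has $\Pr(S>g)\le1-\varepsilon-N^{-1/2}$.
\end{IEEEproof}

Remark: If the outlier probability tends to zero, then $(NC-\ln M)/\sqrt N\to\infty$.

\subsection{MSE and CRB}

As in \cite{WQ12}, accuracy is assessed separately from outliers. By the MSE we always mean the mean of $(\hat q-q)^2$ \emph{given that no outlier occurs}. The two benchmarks are
\begin{equation}\label{eq:mse}
\mathrm{MMSE}=\frac{c^2}{J\sum_i(f_i-\bar f)^2}\ \ge\ \frac{4c^2}{JNB^2},
\qquad
\mathrm{CRB}=\frac{c^2}{J\sum_if_i^2},
\end{equation}
where $\bar f$ is the mean frequency. For Gaussian noise of $\sigma_\theta$ radians, $J=4\pi^2/\sigma_\theta^2$ when wrapping is ignored, and these are the moderate-SNR and high-SNR formulas of \cite{WQ12}. The first is also the CRB when a common phase offset is unknown. The inequality holds because points in an interval of length $B$ have variance at most $B^2/4$.

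\subsection{Attainable Performance}

\begin{theorem}\label{th:main}
Fix $w$ as above and $0<\alpha<1/3$. For all large $N$ there are a pattern $\nu_1,\dots,\nu_N\in[0,1]$, a number $M$ and an estimator with the following properties, uniformly in $\omega\ge0$ and $\tau\in[0,M)$.
\begin{enumerate}
\item $\ln M\ge NC-N^{1/2+\alpha}$.
\item The outlier probability is negligible.
\item The MSE is $(1+o(1))\,4c^2/(JNB^2)$. If $\omega\le N^{1/2-\alpha}$, one more estimation step makes it $(1+o(1))\,\mathrm{CRB}$ and preserves 2).
\item The estimator runs in time polynomial in $N$. The pattern and the estimator are produced by a randomized polynomial-time algorithm with negligible failure probability.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:fast}
If 1) is replaced by $\ln M\ge NC-N^{2/3+\alpha}$, then 2) and 3) hold for a pattern computed in deterministic polynomial time and an estimator that uses $O(N\log^3N)$ operations.
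\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{ap:main}.
\end{IEEEproof}

Remark: By Theorems~\ref{th:conv} and~\ref{th:main}, the least number of frequencies that gives range $M$ at a fixed outlier probability $\varepsilon<1/2$ is
\[
\frac{\ln M}{C}+(\ln M)^{1/2+o(1)} .
\]
Each frequency thus multiplies the range by about $\exp C$. For wrapped Gaussian noise with $1/(2\sigma_\theta^2)=10$\,dB, this factor is about $6.8$.

\section{Frequency Design}

We first design frequencies for an integer unknown, with no band constraint. Section~\ref{se:alg} transfers the design to the band.

\subsection{Rank-One Codes}

The recursion needs a wider class of channels. A \emph{channel} $W$ is a random pair $(\xi,\zeta)$, with noise $\xi\in\T$ and side information $\zeta$. An input $x\in\T$ produces the output $(x+\xi,\zeta)$, independently at each use. The capacity is $C(W)=\E\ln p(\xi|\zeta)$, where $p$ is the conditional density. The \emph{plain channel} has $\xi=\theta$ and no side information.

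A channel, which may depend on $N$, is \emph{regular} if it satisfies two conditions. First, $\ln p(\cdot|\zeta)$ is $\Lambda$-Lipschitz for every $\zeta$, with $1\le\Lambda\le N^{O(1)}$. Second, in polynomial time one can sample $(\xi,\zeta)$ and evaluate $p$ to any inverse-polynomial relative error. Statements about regular channels are uniform once these polynomial bounds are fixed. The plain channel is regular.

A \emph{rank-one code} with $K$ bits is a vector $\mathbf F$ with entries in $2^{-K}\Z$, one for each channel use, together with a decoder. For an integer $t$ the inputs are $F_it$, and the decoder must find $t\bmod2^K$. The error probability is the worst case over $t$. The \emph{loss} is the total capacity of the uses minus $K\ln2$. Entries may be reduced modulo $1$. The \emph{trivial} code has $\mathbf F=0$ and $K=0$.

Two codes $\mathbf F,\mathbf F'$ with $K,K'$ bits can be put \emph{in series} as $(\mathbf F,2^{-K}\mathbf F')$. The first decoder finds $t_0=t\bmod2^K$. Subtracting $2^{-K}\mathbf F't_0$ leaves the input $\mathbf F'(t-t_0)/2^K$ for the second decoder. The bits and the losses add, and so do the bounds on the error probability.

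Our decoders consist of polynomially many steps. We always bound the failure probability of a step when it is given the true results of the earlier steps. The sum of these bounds controls the first failure, even if several steps use the same noise.

\begin{lemma}\label{le:basic}
There is $\kappa=\kappa(w)>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $0<\eta\le1/4$. From $n$ values $y_i=\varphi+\theta_i+d_i$, with arbitrary $|d_i|\le\kappa\eta$, the circular mean $(2\pi)^{-1}\arg\sum_i\exp(2\pi\mathrm{i}y_i)/\hat w$ finds $\varphi$ within $\eta$, except with probability $4\exp(-\kappa n\eta^2)$.
\item[(b)] Estimates of $X,2X,\dots,2^sX\in\T$, each within $1/8$, determine $X$ within $2^{-s-3}$.
\item[(c)] In $n$ uses of a regular channel, shift $\xi_i$ by $d_i$, where $|d_i|\le d$. Suppose that $d_i$ depends only on the earlier uses and on independent data. Then the probability of any event grows by a factor of at most $\exp(n\Lambda d)$.
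\item[(d)] For $n$ plain uses and shifts $|d_i|\le d$ that are independent of the noise, an event of probability $\varepsilon$ acquires probability at most $\sqrt\varepsilon\exp(nd^2/\kappa)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) By Hoeffding's inequality, the average of $\exp(2\pi\mathrm{i}\theta_i)/\hat w$ is within $\eta$ of $1$, except with probability $4\exp(-n|\hat w|^2\eta^2/4)$. If $\kappa\le|\hat w|^2/8$, the $d_i$ move it by at most $\eta$. Its argument is then at most $\pi\eta$ in absolute value.

(b) This is Kitaev's procedure \cite{Kitaev}. Start from the estimate of $2^sX$. Halve it repeatedly, each time taking the half that is nearer to the next given estimate. The correct half is within $3/16$ of that estimate and the other is at least $5/16$ away. So the error is halved at each step.

(c) Given the past, the density of each shifted pair is at most $\exp(\Lambda d)$ times the original density. Integrate from the last use to the first.

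(d) We have $\int w(x-d_i)^2/w(x)\,dx\le1+d^2\|w'\|_\infty^2/\min w$. Multiply over $i$ and apply the Cauchy--Schwarz inequality.
\end{IEEEproof}

\subsection{Frequency Design from Binary Codes}

We use the following main theorem of \cite{GRY}. For each $a\in(0,1/36)$ there is an integer $\ell$ with this property. For every binary-input symmetric channel of capacity $I$ and every large power $n$ of $\ell$, there is a binary linear code of length $n$, rate at least $I/\ln2-n^{-1/2+18a}$ and block error probability at most $\exp(-n^a)$. It is constructed deterministically from the transition probabilities in polynomial time, and it is decoded in $O(n\log n)$ operations. The bounds depend on $a$ and not on the channel. The code is a polar code with $\ell\times\ell$ kernels. Its generator is therefore a column submatrix of a product of $\log_\ell n$ binary matrices, each with at most $\ell$ ones per row.

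For a regular channel put
\begin{equation}
b=\lceil\log_2(\Lambda N^2)\rceil=O(\log N).
\end{equation}

\begin{lemma}\label{le:bin}
Let $W$ be regular, and let $n\in[\sqrt N,N]$ be a power of $\ell$. Then $C(W)=O(\log N)$. In randomized polynomial time one can construct $n\times k_j$ matrices $\mathbf G_j$, $0\le j<b$, with $k_j\le n$, nonnegative integer entries and row sums at most $n$, such that:
\begin{enumerate}
\item every $\mathbf u\in\{0,1\}^{k_j}$ is recovered from $(\mathbf G_j\mathbf u/2+2^j\boldsymbol\xi\bmod1,\ \boldsymbol\zeta)$ in polynomial time, with negligible error probability;
\item $k=\sum_jk_j$ satisfies $k\ln2\ge nC(W)-O(n^{1/2+18a}\log N)$.
\end{enumerate}
For the plain channel the construction is deterministic, and both decoding and multiplication by $\mathbf G_j$ take $O(n\log n)$ operations.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{ap:bin}.
\end{IEEEproof}

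An ordinary multilevel encoder would now transmit $\sum_j2^{-j-1}\mathbf G_j\mathbf u_j$. We cannot do so, because a single digit is not a linear function of the unknown. Each digit brings its lower and higher neighbours with it. The next lemma arranges that all interfering digits are already known when they are needed.

\begin{lemma}\label{le:strand}
Take the matrices of Lemma~\ref{le:bin}, and let $1\le m\le N/n$. There are $n'\le nb^2$ \emph{strands} $\sigma$, each with a level in $\{0,\dots,b-1\}$ and a length $d_\sigma\ge0$, where $\sum_\sigma d_\sigma=mk$. Put $P_\sigma=2^{d_\sigma+b}$. There is a linear map $\Phi:\R^{n'}\to\R^{nm}$ with the following properties.
\begin{enumerate}
\item The coefficients of $x_\sigma$ lie in $P_\sigma^{-1}\Z$, and $\|\Phi(\mathbf x)\|_\infty\le bn\|\mathbf x\|_\infty$.
\item Let $\mathbf z$ be any integer vector, and let $\Phi(\mathbf z)$ be the input to $nm$ uses of $W$. A polynomial-time decoder finds every $z_\sigma\bmod2^{d_\sigma}$ with negligible error probability. It completes the levels in the order $b-1,\dots,0$. On completing a level, it must be told $z_\sigma\bmod P_\sigma$ for the strands of that level.
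\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $r_j=b-j$. The strands of level $j$ are the triples $\sigma=(j,v,g)$ with $1\le v\le k_j$ and $1\le g\le r_j$. Let $d_\sigma$ count the integers $l\in[1,m]$ with $l\equiv g\pmod{r_j}$. For any integer $l$, write $l=g+(d-1)r_j$ with $1\le g\le r_j$, and define $\mathbf U_j(l)\in\R^{k_j}$ by
\[
\mathbf U_j(l)_v=2^{-d}x_{(j,v,g)} .
\]
Then $2\mathbf U_j(l)=\mathbf U_j(l-r_j)$. The map $\Phi$ consists of the $m$ blocks
\[
\Phi_l=\sum_j\mathbf G_j\mathbf U_j(l+jr_j),\qquad1\le l\le m .
\]
The exponents that occur here satisfy $1\le d\le d_\sigma+b$, which proves 1). We also have
\begin{equation}\label{eq:key}
2^i\Phi_l=\mathbf G_i\mathbf U_i(l)+\sum_{j\ne i}\mathbf G_j\mathbf U_j\big(l+(j-i)r_j\big).
\end{equation}

Now let $\mathbf x=\mathbf z$ be integral. We decode the vectors $\mathbf U_i(l)\bmod1$, for $1\le l\le m$, in increasing order of the time
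\[
T(i,l)=l+r_i^2/2 .
\]
Level $j$ is complete at time $T(j,m)$, so the levels finish in the stated order. Since $j-i=r_i-r_j$,
\begin{equation}\label{eq:par}
T(i,l)-T\big(j,l+(j-i)r_j\big)=(i-j)^2/2>0\qquad(j\ne i).
\end{equation}

Consider a term $\mathbf U_j(l')$ of the sum in \eqref{eq:key}. If $l'\le0$, it is integral. If $1\le l'\le m$, it has already been decoded, by \eqref{eq:par}. If $l'>m$, then \eqref{eq:par} shows that level $j$ is complete, and the residues $z_\sigma\bmod P_\sigma$ determine it modulo $1$. Hence the whole sum is known modulo $1$.

The vector $2\mathbf U_i(l)=\mathbf U_i(l-r_i)$ is also known modulo $1$. Let $\mathbf U^\circ\in[0,1)^{k_i}$ represent it. Then $\mathbf U_i(l)\equiv(\mathbf U^\circ+\mathbf u)/2$ for a binary vector $\mathbf u$. Multiply the output of block $l$ by $2^i$, and subtract the known sum and $\mathbf G_i\mathbf U^\circ/2$. What remains is $\mathbf G_i\mathbf u/2+2^i\boldsymbol\xi$, from which Lemma~\ref{le:bin} recovers $\mathbf u$.

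There are $mb$ such steps. The vectors $\mathbf U_j(l)\bmod1$ with $l\le m$ determine $z_\sigma\bmod2^{d_\sigma}$.
\end{IEEEproof}

\subsection{Frequency Design for the Pilots}

In a rank-one code all the $x_\sigma$ must be multiples of the same $t$, and they will not be integers. We therefore measure their fractional parts with pilots. Put
\[
s=2b,\qquad R=\lceil N^a\rceil,\qquad\rho=(s+1)R .
\]
Let $\lambda_1,\dots,\lambda_\rho$ list each of $1,2,\dots,2^s$ exactly $R$ times, with $\lambda_\rho=1$. We call the plain measurements $\lambda_iX+\theta_i$ a \emph{ladder} for $X$. By Lemma~\ref{le:basic}(a) and (b), a ladder gives $X\bmod1$ within $2^{-s}$, except with negligible probability.

A ladder uses little of its capacity $\rho C$. To recover the rest, we split it into channels. Put $\xi_i=\theta_i-\lambda_i\theta_\rho$ for $i<\rho$. Let $W^{(i)}$ have noise $\xi_i$ and side information $(\xi_1,\dots,\xi_{i-1})$. Let $W^*$ have noise $2^b\theta_\rho$ and side information $(\xi_1,\dots,\xi_{\rho-1})$.

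\begin{lemma}\label{le:split}
These channels are regular, and $W^*$ has Lipschitz constant $O(\rho2^{s-b})$. Moreover,
\[
\sum_{i<\rho}C(W^{(i)})+C(W^*)\ge\rho C-b\ln2 .
\]
\end{lemma}

\begin{IEEEproof}
The change of variables preserves Haar measure. So $(\xi_1,\dots,\xi_{\rho-1},\theta_\rho)$ has density
\[
w(\theta_\rho)\prod_{i<\rho}w(\xi_i+\lambda_i\theta_\rho)
\]
and differential entropy $-\rho C$. Apply the chain rule. Multiplication by $2^b$ is $2^b$-to-one and raises the last conditional entropy by at most $b\ln2$; see \eqref{eq:chain} below. This proves the inequality.

The logarithm of the density is $\|\psi\|_\infty$-Lipschitz in each $\xi_i$ and $\rho2^s\|\psi\|_\infty$-Lipschitz in $\theta_\rho$. Integrating out other variables preserves these bounds. Passing to $2^b\theta_\rho$ divides the last one by $2^b$. The density of $(\xi_1,\dots,\xi_i)$ is a single integral over $\theta_\rho$. By the Lipschitz bound, a Riemann sum of polynomial length evaluates it to inverse-polynomial relative error.
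\end{IEEEproof}

Call $\gamma$ \emph{attainable} if the following holds for every regular $W$ and every $N_1\le N$, when $N$ is large. In randomized polynomial time one can construct a rank-one code with $N_1$ uses of $W$ and at most $N$ additional plain uses. The code has loss $O(N^\gamma)$, negligible error probability and a polynomial-time decoder.

\begin{propo}\label{pr:rec}
If $\gamma\in(1/2,5/4]$ is attainable, then so is every $\gamma'>2\gamma/(2\gamma+1)$.
\end{propo}

\begin{IEEEproof}
See Appendix~\ref{ap:rec}.
\end{IEEEproof}

\begin{corollary}\label{co:code}
Fix $\gamma>1/2$. For every $N_1\le N$ one can construct in randomized polynomial time a rank-one code with exactly $N_1$ plain uses, loss $O(N^\gamma)$, negligible error probability and a polynomial-time decoder.
\end{corollary}

\begin{IEEEproof}
Since $C(W)=O(\log N)$, the trivial code attains every exponent above $1$. Starting from $1$, the iterates of $\gamma\mapsto2\gamma/(2\gamma+1)$ are $2/3,4/7,8/15,\dots$, and they tend to $1/2$. By continuity, a fixed number of applications of Proposition~\ref{pr:rec} attains any $\gamma>1/2$.

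While a number $u>\sqrt N$ of uses remains unassigned, apply attainability to the plain channel with both lengths equal to $\lfloor u/2\rfloor$. This assigns between $\lfloor u/2\rfloor$ and $u$ uses. Give the last uses the trivial code, and put all the codes in series. The bounds on their losses form a geometric sum.
\end{IEEEproof}

\subsection{Algorithm}\label{se:alg}

Table~\ref{ta:alg} places these codes in the band. There $\delta\in(0,1/2]$ is chosen so that the codes of Corollary~\ref{co:code} have error probability at most $\exp(-N^\delta)$. The index $\mu\in\{0,1\}$ labels the lower and upper ends of the band, and $\varphi_\mu=(\omega+\mu)\tau$ is the phase at that end.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{The coded two-ended method}\label{ta:alg}
\centering
\begin{tabular}{|p{14cm}|}
\hline
\textbf{Design.} Let $H=2^h\in[N,2N)$ and $R_0=\lceil N^{\delta/2}\rceil$.\\
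D1. Use each of $\nu=0$ and $\nu=2^i/H$, $0\le i\le h$, exactly $R_0$ times.\\
D2. Divide the other measurements as equally as possible between the two ends. At each end form groups of sizes $\lceil\sqrt N\rceil,2\lceil\sqrt N\rceil,4\lceil\sqrt N\rceil,\dots$, where the last group may be shorter.\\
D3. Give the first group at each end the trivial code, and every other group a code from Corollary~\ref{co:code}. Put them all in series, lower end first. Call the result $\mathbf F$, with $K$ bits, and set $M=2^K$.\\
D4. Reduce $F_i$ modulo $1$ into $[0,1)$ at the lower end and into $(-1,0]$ at the upper end. Set $\nu_i=\mu+F_i/H$.\\
\hline
\textbf{Estimation.}\\
E1. From the measurements in D1, find an estimate $\hat x\in[0,1)$ of $\tau/H\bmod1$. Subtract $F_i\hat x$ from the other measurements.\\
E2. Decode the groups in order. Before each nontrivial group, estimate $\varphi_\mu$ from the residuals of the preceding group and subtract it. This gives an integer $t$. Set $\tilde\tau=H(t+\hat x)$.\\
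E3. From all residuals at end $\mu$, compute $\varphi_\mu^*$ by \eqref{eq:newton}. Output the number $\hat\tau\equiv\varphi_1^*-\varphi_0^*\pmod1$ nearest to $\tilde\tau$.\\
E4. (Optional, for $\omega\le N^{1/2-\alpha}$.) Lift $\varphi_\mu^*$ to the real number nearest to $(\omega+\mu)\hat\tau$. Output $(\omega\varphi_0^*+(\omega+1)\varphi_1^*)/(\omega^2+(\omega+1)^2)$.\\
\hline
\end{tabular}
\end{table}

Remark: Some frequencies are repeated. They can be made distinct by moving each $\nu_i$ by at most $1/(MN^2)$. By Lemma~\ref{le:basic}(c), this changes all probabilities by a factor $1+o(1)$, so the theorems are unaffected.

\section{Conclusion and Discussion}

For independent phase noise with a known smooth density, and as $N\to\infty$, we have shown the following.
\begin{itemize}
\item The longest reliable range satisfies $\ln M=NC-N^{1/2+o(1)}$, however narrow the band is.
\item Any exponent above $1/2$ is attained in randomized polynomial time. Any exponent above $2/3$ is attained with a deterministic design and a near-linear estimator.
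\item The same patterns attain the smallest MMSE in \eqref{eq:mse}, so range and local accuracy do not conflict asymptotically.
\end{itemize}

The construction also applies to quantum phase estimation. The basic measurement of \cite{SHF}, taken at a uniformly random angle, is a phase measurement with $w=1+\cos2\pi\theta$ and $C=1-\ln2$. Replacing a small random fraction of the outcomes by uniform values makes $w$ positive and changes $C$ arbitrarily little. For $\omega=0$ our frequencies are integer multiples of $1/(HM)$, and Appendix~\ref{ap:main} recovers any real $\tau$ modulo $HM$. Since $\ln2/(1-\ln2)<2.26$, we obtain $m$ bits from $2.26\,m$ non-adaptive measurements for large $m$, with $O(m\log^3m)$ post-processing. This removes the factor $\log^*m$ from the measurement count in \cite{SHF}.

The results are asymptotic. Their constants are large, and we make no claim for the few tens of frequencies used in the experiments of \cite{WQ12}. The frequency resolution must be exponentially fine, as it must be for any exponentially long range. Multipath and correlated errors are outside the model. We do not bound the unconditional MSE, in which an outlier can have weight $M^2$. It remains open whether the exponent $1/2$ can be approached with a near-linear estimator.

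\appendices

\section{Proof of Lemma~\ref{le:bin}}\label{ap:bin}

Let $p_j(\cdot|\zeta)$ be the conditional density of $2^j\xi$, and let $C_j=\E\ln p_j(2^j\xi|\zeta)$. Consider the channel $u\mapsto(Z,\zeta)$, where $u$ is a bit and $Z=u/2+2^j\xi$. It is symmetric under $Z\mapsto Z+1/2$. For uniform $u$, the conditional density of $Z$ is $p_{j+1}(2Z|\zeta)$. Its capacity is therefore
\begin{equation}\label{eq:chain}
I_j=C_j-C_{j+1}\in[0,\ln2].
\end{equation}
We have $p_j(y|\zeta)=2^{-j}\sum_{0\le v<2^j}p((y+v)/2^j|\zeta)$. So $\ln p_b$ is $\Lambda2^{-b}$-Lipschitz, and it vanishes somewhere because $p_b$ integrates to $1$. Hence $0\le C_b\le N^{-2}$. It follows that $\sum_{j<b}I_j\ge C(W)-N^{-2}$ and that $C(W)\le b\ln2+1$.

We next make the output finite. Let $\Pi=\Pr(u=0|Z,\zeta)$. Compute $\tilde\Pi\in\{0,1/N,\dots,1\}$ with $|\tilde\Pi-\Pi|\le1/N$. Do this for $Z\in[0,1/2)$, and extend by $\tilde\Pi(Z+1/2)=1-\tilde\Pi(Z)$ to preserve symmetry. Since $|\E[\Pi|\tilde\Pi]-\Pi|\le2/N$, continuity of the binary entropy bounds the capacity loss by $O(N^{-1}\log N)$.

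Now replace $\tilde\Pi$, with probability $1/N$, by a uniformly random symbol. This costs another $O(N^{-1}\log N)$ and makes every transition probability at least $1/(N(N+1))$. By Hoeffding's inequality, polynomially many samples estimate all transition probabilities within a factor $1+1/N$, except with negligible probability. We estimate them for $u=0$ and define them for $u=1$ by symmetry.

The capacity of the estimated channel is $I_j-O(N^{-1}\log N)$. Apply the theorem of \cite{GRY} to it, taking $k_j=0$ if the promised rate is not positive. On the true channel, the error probability is larger by a factor of at most $(1+1/N)^n=O(1)$. Adding a uniformly random codeword before decoding, and removing it afterwards, makes the bound hold for every message. Summing the rates gives 2).

To obtain $\mathbf G_j$, multiply the binary factors of the generator over the integers. The result has the same reduction modulo $2$ and row sums at most $\ell^{\log_\ell n}=n$. It can be applied in $O(n\log n)$ operations.

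For the plain channel, quantize $Z$ instead into $2N$ equal arcs. The densities $p_j$ are at least $\min w$ and are $\|w'\|_\infty$-Lipschitz. Thus $\Pi$ varies by $O(1/N)$ on each arc, and deterministic numerical integration gives the transition probabilities to the required accuracy. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{pr:rec}}\label{ap:rec}

Put $\beta=2/(2\gamma+1)\in[4/7,1)$, so that $1-\beta/2=\beta\gamma=2\gamma/(2\gamma+1)$. Choose $a<\min(1/36,1-\beta)$ with $\beta\gamma+18a<\gamma'$. Let $n$ be the largest power of $\ell$ not exceeding $N^\beta$, and let $m=\lfloor N_1/n\rfloor$.

A \emph{helper} is a code supplied by the hypothesis, with $N'=nb^2$ in place of $N$. Since $\sqrt N\le N'\le N$, the words regular, negligible and polynomial have the same meaning for both lengths. Cover the $N_1-nm<n$ leftover uses of $W$ by one helper, placed in series with the code constructed below. We may then assume that $m\ge1$. Number the strands of Lemma~\ref{le:strand} as $\sigma=1,\dots,n'$.

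\emph{Construction.} Put the following codes in series, in this order.
\begin{itemize}
\item For $i=1,\dots,\rho-1$, take a helper with one use of $W^{(i)}$ for each strand.
\item For $j=b-1,\dots,0$, take a helper with one use of $W^*$ for each strand of level $j$. Follow it by $b$ one-bit codes, each of which repeats the entry $1/2$ on $R$ plain uses and is decoded by Lemma~\ref{le:basic}(a).
\end{itemize}
Let $K_0$ be the total number of bits. In the combined vector, write $A_{\sigma,i}$ for the entry of strand $\sigma$ on $W^{(i)}$, and $2^bA_\sigma^*$ for its entry on $W^*$. Put $A_{\sigma,\rho}=0$. The one-bit codes ensure that $A^*_\sigma\in2^{-K_0}\Z$. They also ensure that $A_\sigma^*t\bmod1$ is known once its helper and the next $b$ bits have been decoded. Define the real numbers
\begin{equation}\label{eq:x}
x_1=2^{-K_0}t,\qquad x_{\sigma+1}=x_\sigma/P_\sigma+A_\sigma^*t\quad(1\le\sigma\le n').
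\end{equation}

The inputs of the new code are as follows.
\begin{itemize}
\item The $nm$ uses of $W$ carry $\Phi(x_1,\dots,x_{n'})$.
\item Pilot group $0$ consists of $\rho$ plain uses and carries $\lambda_ix_1$.
\item For $1\le\sigma\le n'$, pilot group $\sigma$ consists of $\rho$ plain uses and carries $\lambda_ix_{\sigma+1}+A_{\sigma,i}t$. These groups will simulate the uses of $W^{(i)}$ and $W^*$.
\item The one-bit codes and the additional plain uses of the helpers keep their entries.
\end{itemize}
Every input is $t$ times an element of $2^{-K}\Z$, where
\begin{equation}\label{eq:K}
K=K_0+\sum_\sigma\log_2P_\sigma=K_0+mk+n'b .
\end{equation}
The number of plain uses is $O(\rho N')=O(N^{\beta+a}\log^3N)$, which is at most $N$.

\emph{Step 1: the fractional parts.} The outputs of pilot group $\sigma\ge1$ satisfy
\[
y_{\sigma,i}-\lambda_iy_{\sigma,\rho}=A_{\sigma,i}t+\xi_{\sigma,i}\qquad(i<\rho).
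\]
Decode the first $\rho-1$ helpers in order. Each one reveals the $\xi_{\sigma,i}$, which are side information for the later ones. After $A_{\sigma,i}t$ is subtracted, group $\sigma$ is a ladder for $x_{\sigma+1}$. Except with negligible probability, we obtain $\hat x_\sigma\in[0,1)$ such that
\[
x_\sigma=z_\sigma+\hat x_\sigma+e_\sigma,\qquad z_\sigma\in\Z,\quad|e_\sigma|\le2^{-s}\qquad(1\le\sigma\le n'+1).
\]
For fixed $t$, and with the true $A_{\sigma,i}t$ removed, $e_\sigma$ depends only on the noise of group $\sigma-1$. In the bounds below we set $e_\sigma=0$ if that ladder fails. This affects only an event that has already been counted.

\emph{Step 2: the strands.} Subtract $\Phi(\hat{\mathbf x})$ from the outputs of $W$. This leaves the input $\Phi(\mathbf z)$, with the noise shifted by $\Phi(\mathbf e)$. Both $\mathbf z$ and $\mathbf e$ are independent of the noise of $W$. Run the decoder of Lemma~\ref{le:strand}. By Lemma~\ref{le:basic}(c), the shift multiplies its error probability by at most $\exp(N\Lambda bn2^{-s})=O(1)$, since $2^s\ge\Lambda^2N^4$.

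\emph{Step 3: the residues that this decoder requests.} Suppose that it has just completed level $j$. For each strand of that level we know $z_\sigma\bmod2^{d_\sigma}$. By \eqref{eq:x}, we can form
\[
2^by_{\sigma,\rho}-2^{-d_\sigma}(z_\sigma+\hat x_\sigma)\equiv2^bA_\sigma^*t+2^b\theta_{\sigma,\rho}+2^{-d_\sigma}e_\sigma\pmod1 .
\]
Together with the $\xi_{\sigma,i}$ from Step 1, this is an output of $W^*$ with a shift of at most $2^{-s}$. The shift in group $\sigma$ depends only on group $\sigma-1$, so Lemma~\ref{le:basic}(c) applies. By Lemma~\ref{le:split}, the resulting factor is $\exp(O(n'\rho2^{-b}))=O(1)$.

All earlier codes in the series have been decoded. We may therefore decode the helper of level $j$ and the $b$ bits that follow it. This gives $A^*_\sigma t\bmod1$. Now
\[
\hat x_{\sigma+1}-A_\sigma^*t-\hat x_\sigma/P_\sigma
\]
is within $2^{1-s}<2^{-b-1}$ of $z_\sigma/P_\sigma$ modulo $1$. Given $z_\sigma\bmod2^{d_\sigma}$, the possible values of $z_\sigma/P_\sigma$ are $2^{-b}$ apart. So $z_\sigma\bmod P_\sigma$ is determined, and Step 2 can continue.

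\emph{Step 4: the unknown.} At the end we know $t\bmod2^{K_0}$, and we know each $x_\sigma\bmod P_\sigma$ within $2^{-s}$. Let $D_\sigma=2^{K_0}P_1\cdots P_{\sigma-1}$. By \eqref{eq:x}, $x_\sigma=o_\sigma t/D_\sigma$, where
\[
o_1=1,\qquad o_{\sigma+1}=o_\sigma+A^*_\sigma D_{\sigma+1}.
\]
The added term is an even integer, so every $o_\sigma$ is odd. If $t\bmod D_\sigma$ is known, then so is $x_\sigma\bmod1$. Our approximation then determines $x_\sigma\bmod P_\sigma$ exactly. This is $o_\sigma t\bmod D_{\sigma+1}$, which gives $t\bmod D_{\sigma+1}$. Induction yields $t\bmod2^K$. There are polynomially many steps, and each fails with negligible probability.

\emph{The loss.} There are $O(\rho)$ helpers, each with loss $O(N'^\gamma)$. By Lemma~\ref{le:split}, pilot groups $1,\dots,n'$ have capacity at most $n'b\ln2$ above that of the channels they simulate. The term $n'b$ in \eqref{eq:K} compensates for this. Group $0$ and the one-bit codes take $O(b^2R)$ uses. Hence the loss is at most
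\[
m\big(nC(W)-k\ln2\big)+O(\rho N'^\gamma)+O(b^2R)
\le\big(N^{1-\beta/2+18a}+N^{\beta\gamma+a}\big)(\log N)^{O(1)},
\]
which is $O(N^{\gamma'})$. \hfill$\blacksquare$

\section{Proof of Theorems~\ref{th:main} and~\ref{th:fast}}\label{ap:main}

For Theorem~\ref{th:main}, use Table~\ref{ta:alg} with $\gamma=1/2+\alpha/2$. Property 4) follows from Corollary~\ref{co:code}.

\emph{Range.} There are $O(\log N)$ groups. The trivial groups and step D1 take $O(\sqrt N)$ measurements. So $\ln M=K\ln2\ge NC-O(N^\gamma\log N)$, which proves 1).

\emph{Outliers.} Except with negligible probability, every circular mean in D1 has error at most $1/16$. Subtracting the mean at $\nu=0$ gives each $2^i\tau/H$ within $1/8$. Lemma~\ref{le:basic}(b) then gives
\[
\tau/H=t+\hat x+e,\qquad t\in\Z,\quad|e|\le1/(8H).
\]
Condition on the noise in D1, so that $t$, $\hat x$ and $e$ are fixed. A measurement at end $\mu$ satisfies
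\begin{equation}\label{eq:res}
y_i-F_i\hat x=\varphi_\mu+F_it+\theta_i+F_ie,\qquad|F_ie|\le1/(8N).
\end{equation}

Suppose that a group of size $n$ has been decoded, or is the trivial group. Its inputs $F_it\bmod1$ are then known and can be subtracted. Lemma~\ref{le:basic}(a) gives $\varphi_\mu$ within $\eta=\sqrt{R_0/n}$, except with probability $4\exp(-\kappa R_0)$. The next group has size at most $2n$. After this estimate is subtracted, its noise is shifted by at most $2\eta$, independently of that noise. By Lemma~\ref{le:basic}(d), its decoder fails with probability at most
\[
\exp(-N^\delta/2+8R_0/\kappa),
\]
which is negligible.

We thus recover $t\bmod M$, and hence $\tau\bmod HM$ within $1/8$, for every real $\tau$ and every $\omega$. If $\tau\in[0,M)$, then $-1\le t\le M/H$. So $t$ itself is determined, and $|\tilde\tau-\tau|\le1/8$.

\emph{Accuracy.} End $\mu$ has $N_\mu=(1/2+o(1))N$ measurements. By \eqref{eq:res}, their residuals are $\tilde y_i=\varphi_\mu+\theta_i+O(1/N)$. Let $\hat\varphi_\mu$ be their circular mean, and take one scoring step:
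\begin{equation}\label{eq:newton}
\varphi_\mu^*=\hat\varphi_\mu+\frac1{JN_\mu}\sum_i\psi(\tilde y_i-\hat\varphi_\mu).
\end{equation}
Integration by parts gives $\E\psi(\theta)=0$ and $\E\psi'(\theta)=J$. Except with negligible probability, $\hat\varphi_\mu$ is within $N^{-1/3}$ of $\varphi_\mu$, and the average of the $\psi'(\theta_i)$ is within $N^{-1/3}$ of $J$. Since $\psi''$ is bounded, Taylor's formula then gives
\[
\varphi_\mu^*\equiv\varphi_\mu+\Delta_\mu+O(N^{-2/3}),\qquad\Delta_\mu=\frac1{JN_\mu}\sum_i\psi(\theta_i).
\]
The variables $\Delta_0$ and $\Delta_1$ are independent, bounded and centred, with variances $(2+o(1))/(JN)$. By Hoeffding's inequality, $|\Delta_\mu|\le N^{-1/2+\alpha/2}$ except with negligible probability.

Outside all these exceptional events,
\[
\hat\tau-\tau=\Delta_1-\Delta_0+O(N^{-2/3}),
\]
which proves 2). An estimate that is not an outlier has error below $1/2$, so the exceptional events contribute a negligible amount to the MSE. The MSE of $\hat\tau$ is therefore $(4+o(1))/(JN)$.

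If $\omega\le N^{1/2-\alpha}$, then $(\omega+1)|\hat\tau-\tau|=o(1)$ outside the same events. The lifts in E4 are then equal to $(\omega+\mu)\tau+\Delta_\mu+O(N^{-2/3})$. The output of E4 has MSE
\[
\frac{2+o(1)}{JN(\omega^2+(\omega+1)^2)}=\frac{1+o(1)}{J\sum_i(\omega+\nu_i)^2}.
\]
Multiplying by $(c/B)^2$ gives 3) and completes the proof of Theorem~\ref{th:main}.

\emph{The fast version.} Apply Appendix~\ref{ap:rec} only once, to the plain channel, with trivial helpers and with $\gamma>1$ close to $1$. This gives codes of loss $O(N^{2/3+\alpha/2})$. Use them in the second paragraph of the proof of Corollary~\ref{co:code} and in Table~\ref{ta:alg}. The arguments above are unchanged. The design is deterministic by the last sentence of Lemma~\ref{le:bin}.

It remains to count operations. Now $A_{\sigma,i}=A_\sigma^*=0$, so $x_\sigma=t/D_\sigma$, and Step 4 merely concatenates digits. Each $\mathbf U_j(l)\bmod1$ is needed only to inverse-polynomial accuracy, so it can be read from a window of $O(\log N)$ digits. Reduce the entries of each elementary code modulo $1$ before it is put in series. The corrections $2^{-K}\mathbf F't_0$ and $F_i\hat x$ then also need only $O(\log N)$ leading digits.

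These truncations add shifts that can be made smaller than $N^{-2}$. In a decoding step they do not depend on the noise being decoded, so Lemma~\ref{le:basic}(c) covers them. In the residuals they are absorbed by the term $O(1/N)$.

Each of the $mb$ steps of Lemma~\ref{le:strand} needs one binary decoding and $b$ multiplications by the matrices $\mathbf G_j$. Computing $\Phi(\hat{\mathbf x})$ and re-encoding $t$ cost no more in total. A code therefore costs $O(mb^2n\log n)$ operations, apart from linear work on its pilots. Since the products $mn$ sum to at most $N$ over all codes, the estimator uses $O(N\log^3N)$ operations. \hfill$\blacksquare$

\end{document}
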